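# Sharp Step-Size Limit and Optimal Rate of Douglas–Rachford Splitting in Client-Reshuffling-Based Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Douglas–Rachford (DR) splitting removes client drift, and with a long proximal step $\eta$ it converges at an accelerated rate. Its client-reshuffling version, FedCDR, has been analyzed only for short steps $\eta<1/L$. We determine, up to universal constants, how long the step can be on convex problems. With $n$ clients and relaxation $\alpha\le1$, FedCDR converges under arbitrary data heterogeneity whenever $\eta L\lesssim n^2/\alpha^4$. If a meta-epoch has at least three rounds, this limit is sharp: beyond it, the method diverges almost surely on a smooth, strongly convex problem in $\mathbb R^3$. For condition number $\kappa$, optimally tuned FedCDR therefore needs
$$\Theta\big(\sqrt\kappa+\kappa^{5/8}/\sqrt n\big)$$
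meta-epochs per constant-factor reduction of the error. Reshuffling thus preserves the acceleration of DR splitting exactly when $n\gtrsim\kappa^{1/4}$. The upper bound uses a potential function that cancels the leading terms of the sampling bias. The lower bound turns the remaining term into a parametric resonance.

## 1 Introduction

Splitting methods are attractive in federated learning (FL) because their fixed points solve the global problem, however different the local data are. On convex problems DR splitting has a second advantage: it converges for every proximal coefficient $\eta>0$. For $L$-smooth, $\mu$-strongly convex losses with $\kappa=L/\mu$, the long step $\eta=1/\sqrt{\mu L}$ reduces the iteration count from order $\kappa$ to order $\sqrt\kappa$ (Giselsson & Boyd, 2017; Pathak & Wainwright, 2020).

Under *client reshuffling*, training is divided into meta-epochs, and each client participates once per meta-epoch in a fresh random order. Anonymous (n.d.), which we call the FedCDR paper, combines this schedule with DR splitting and gives a heterogeneity-independent bound for nonconvex losses. That bound requires $\eta<1/L$, a regime with no acceleration. Its experiments, however, tune $\eta$ between $10$ and $10^4$. The usual theory for long steps does not apply, because the next batch of clients is correlated with the current model. This raises the following question:

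> *How long a proximal step can DR splitting take under client reshuffling, and how much of its acceleration survives?*

We answer both parts for convex losses, with matching upper and lower bounds.

### 1.1 Our Main Contributions

**Convergence with Long Steps.** FedCDR converges whenever $\eta L\le c_0n^2/\alpha^4$, for every batch size (Theorem 1). For the standard relaxation $\alpha=1$, this enlarges the known range by a factor of order $n^2$. In this range the rate per meta-epoch has the same order as the rate per iteration of full-participation DR.

**Sharpness.** Beyond a constant multiple of the same threshold, the server model can diverge exponentially with probability one (Theorem 2).

**Optimal Rate.** Over all constant choices of $\eta>0$ and $\alpha\le1.99$, the best worst-case rate is one constant factor per $\Theta(\sqrt\kappa+\kappa^{5/8}/\sqrt n)$ meta-epochs (Theorem 3).

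**Technical Novelty.** A direct estimate bounds the bias of a meta-epoch by order $\alpha^2$. We show that most of this bias only changes the metric in which the method contracts. After the metric is corrected, a term of order $\alpha^3/n$ remains. The counterexample shows that this term cannot be removed.

## 2 Related Work

**Splitting Methods and Data Heterogeneity.** Convergence of DR splitting for every step goes back to Lions & Mercier (1979). Iutzeler et al. (2013) and Combettes & Pesquet (2015; 2019) extend it to independently sampled blocks. FedDR (Tran-Dinh et al., 2021) treats nonconvex FL with independent sampling and short steps. Like the FedCDR paper, it relies on descent of the DR envelope (Themelis & Patrinos, 2020). We use this descent argument in one boundary case.

**Federated Learning with Client Reshuffling.** Malinovsky et al. (2023) and Demidovich et al. (2024) analyze local gradient methods under reshuffling, and their bounds contain a heterogeneity term. Variance reduction removes this term: Huang et al. (2021) obtain $O(\kappa\log(1/\epsilon))$ passes without replacement. Emmanouilidis (2027) surveys reshuffling more broadly.

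**Splitting Methods with Permuted Updates.** The closest earlier work is Chow et al. (2017), on coordinate updates of nonexpansive maps in cyclic or shuffled order. Applied to DR, their Theorem 3.6 gives $O(n\kappa^{3/2}\log(1/\epsilon))$ meta-epochs. Without strong monotonicity, their Corollary 3.5 gives a squared residual of $o(T^{-1/2})$. For reshuffled DR we improve the exponent $3/2$ to at most $5/8$, remove the factor $n$, and obtain a squared residual of $O(T^{-4/5})$.

Chen et al. (2016) show that cyclic multi-block ADMM can diverge. Sun et al. (2020) prove that its randomly permuted version converges in expectation on linear systems. These results concern a different iteration. We know of no earlier sharp step-size limit or tight rate for reshuffled DR.

## 3 Preliminaries

We consider
$$\min_{x\in\mathbb R^m}\ f(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad n\ge2.\tag{1}$$
The Euclidean norm is $|\cdot|$. For families $a=(a_i)$ and $b=(b_i)$ indexed by clients, we write
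$$\bar a=\frac1n\sum_ia_i,\qquad \langle a,b\rangle=\frac1n\sum_i\langle a_i,b_i\rangle,\qquad \|a\|^2=\langle a,a\rangle .$$
The letters $c,K$ denote positive universal constants that may change between occurrences. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are also universal.

**Assumption 1.** *Each $f_i$ is proper, closed and convex. There are a point $x^*$ and subgradients $f_i'(x^*)\in\partial f_i(x^*)$ that sum to zero.*

**Assumption 2.** *Each $f_i$ is $L$-smooth and $\mu$-strongly convex, where $L>0$ and $0\le\mu\le L$.*

We set $f^*=f(x^*)$ and $\sigma_*^2=\frac1n\sum_i|f_i'(x^*)|^2$. No similarity between clients is assumed.

**Definition 1.** *(Proximal operator)* $\operatorname{prox}_{\eta f_i}(y)=\arg\min_x\{f_i(x)+|x-y|^2/(2\eta)\}$.

For convex $f_i$, the maps $\operatorname{prox}$, $I-\operatorname{prox}$ and $2\operatorname{prox}-I$ are nonexpansive.

## 4 Algorithm

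Let $n=CR$, where $C$ is the batch size and $R$ is the number of communication rounds per meta-epoch.

---

**Algorithm 1** FedCDR (Anonymous, n.d.)

1. Choose $x^0$, $\eta>0$ and $\alpha>0$. Set $y_i=x^0$, $x_i=\operatorname{prox}_{\eta f_i}(y_i)$, $\hat x_i=2x_i-y_i$ and $z=\frac1n\sum_i\hat x_i$.
2. In each meta-epoch, cut an independent uniform permutation of the clients into batches $S_0,\dots,S_{R-1}$ of size $C$.
3. In round $r=0,\dots,R-1$, each client $i\in S_r$ receives $z$ and updates
$$y_i\leftarrow y_i+\alpha(z-x_i),\qquad x_i\leftarrow\operatorname{prox}_{\eta f_i}(y_i),\qquad \hat x_i\leftarrow2x_i-y_i .$$
The server uses the changes in $\hat x_i$ to restore $z=\frac1n\sum_i\hat x_i$.

---

We call the server model $z$. We initialize it so that $z=\frac1n\sum_i\hat x_i$ holds from the start, as the analysis in the FedCDR paper also requires. A superscript $t$ denotes the state after $t$ meta-epochs.

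The state $y_i^*=x^*+\eta f_i'(x^*)$ is a fixed point. We measure the error by
$$\mathcal E_t=\mathbb E\|y^t-y^*\|^2,\qquad \mathcal E_0=|x^0-x^*|^2+\eta^2\sigma_*^2 .$$
It bounds $\mathbb E|z^t-x^*|^2$. Under Assumption 2 it is also equivalent to the error of the local models, since $|x_i-x^*|\le|y_i-y_i^*|\le(1+\eta L)|x_i-x^*|$.

## 5 Convergence Analysis

We first show that long steps are safe.

**Theorem 1.** *There is a universal $c_0>0$ with the following property. Suppose that Assumptions 1 and 2 hold, that $0<\alpha\le1$, and that*
$$\eta L\le c_0\,n^2/\alpha^4.\tag{2}$$
*Then, with $\varrho=c\,\alpha\min\{\eta\mu,1/(\eta L)\}$,*
$$\sum_{t=0}^\infty\mathbb E[f(z^t)-f^*]\le\frac{K(L+1/\eta)}{\alpha}\,\mathcal E_0,\qquad \mathcal E_t\le K\exp(-\varrho t)\,\mathcal E_0.\tag{3}$$
*In particular, $f(z^t)\to f^*$ almost surely, even when $\mu=0$.*

Condition (2) is sharp. Below, $1.99$ can be replaced by any fixed number less than $2$, at the price of different constants.

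**Theorem 2.** *There is a universal $K_0$ with the following property. Let $R\ge3$ and $0<\alpha\le1.99$, and suppose that*
$$\min\{\eta L,\ 1/(\eta\mu)\}\ge K_0\,n^2/\alpha^4.\tag{4}$$
*Then there are strongly convex functions $f_1,\dots,f_n$ on $\mathbb R^3$ satisfying Assumptions 1 and 2, and a point $x^0$, such that*
$$\liminf_{t\to\infty}\frac1t\log|z^t-x^*|\ge c\,\frac{\alpha^5}{n^2}\qquad\text{almost surely.}$$

To state the optimal rate, fix $n,R,L$ and $\mu>0$. Let $\mathsf r(\alpha,\eta)$ be the infimum of $\liminf_t(-t^{-1}\log\mathcal E_t)$ over all initial points and all problems satisfying Assumptions 1 and 2.

**Theorem 3.** *Let $R\ge3$, and let $\kappa=L/\mu$ exceed a universal constant. Then*
$$\Big(\sup_{0<\alpha\le1.99,\ \eta>0}\mathsf r(\alpha,\eta)\Big)^{-1}=\Theta\Big(\sqrt\kappa+\frac{\kappa^{5/8}}{\sqrt n}\Big).\tag{5}$$
*This order is attained by $\eta=1/\sqrt{\mu L}$ and $\alpha=\min\{1,(c_0n^2/\sqrt\kappa)^{1/4}\}$. With these choices, $\mathcal E_T\le\epsilon^2$ after $T=O\big((\sqrt\kappa+\kappa^{5/8}/\sqrt n)\log(2+\mathcal E_0/\epsilon^2)\big)$ meta-epochs, that is, after $RT$ communication rounds.*

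**Remark 1.** The three theorems are proved in Appendices A, B and C.

- *(Acceleration)* The standard choice $\alpha=1$ achieves the $\sqrt\kappa$ rate once $n\ge K\kappa^{1/4}$. If $n=o(\kappa^{1/4})$, no choice in the range of (5) does.
- *(Heterogeneity)* The quantity $\sigma_*$ affects neither the step-size limit nor the rate. It enters $T$ only inside the logarithm.
- *(Sampling bias)* Identity (50) of the FedCDR paper replaces an expected batch sum by $C/n$ times the full sum. We do not use it. It cannot hold for all summands that depend on earlier batches, since it would then make $\mathcal E_t$ nonincreasing for every $\eta$, contrary to Theorem 2.

The same analysis covers inexact local solvers and nonsmooth losses.

**Corollary 1.** *In Theorem 1, suppose only that, throughout meta-epoch $t$, each stored $x_i$ is within $\epsilon_t$ of $\operatorname{prox}_{\eta f_i}(y_i)$. Then*
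$$\sqrt{\mathcal E_T}\le K\exp(-\varrho T/2)\sqrt{\mathcal E_0}+K\alpha\sum_{t<T}\exp\big(-\varrho(T-1-t)/2\big)\,\epsilon_t .$$

**Corollary 2.** *Under Assumption 1 alone, $\mathcal E_t\le2\exp(K\alpha^5t/n^2)\,\mathcal E_0$ for every $\eta>0$ and $0<\alpha\le1$. The growth exponent in Theorem 2 is therefore of the largest possible order. Moreover, $\alpha=\min\{1,(n^2/T)^{1/5}\}$ gives*
$$\frac1T\sum_{t<T}\mathbb E\Big[\frac1n\sum_i|x_i^t-z^t|^2\Big]\le K\mathcal E_0\Big(\frac1T+\frac1{n^{2/5}T^{4/5}}\Big).$$

## 6 Conclusion

Client reshuffling imposes a step-size limit on DR splitting that is absent under independent sampling. This limit grows quadratically with the number of clients. Large federations can therefore combine once-per-meta-epoch participation, a server update in every round, and the accelerated rate. In small federations the exponent of $\kappa$ rises from $1/2$ to $5/8$.

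# Appendix

Throughout, $\theta=\alpha/R$ and $A=(1+\theta)^R$. When we study one meta-epoch, expectations are conditional on its initial state, and a superscript $+$ marks its final state. The server model at the start of round $r$ is $z_r$, and $r(i)$ is the round in which client $i$ participates.

## A Proofs of Convergence with Long Steps

Replace $\eta f_i$ by
$$h_i(x)=\eta\big[f_i(x^*+x)-f_i(x^*)-\langle f_i'(x^*),x\rangle\big],$$
and subtract $y_i^*,x^*,x^*$ from $y_i,x_i,z$. Since $\sum_if_i'(x^*)=0$, the iteration keeps its form. Both $h_i$ and its convex conjugate $h_i^*$ are nonnegative. Define
$$u_i=y_i-x_i\in\partial h_i(x_i),\qquad g_i=x_i-z,\qquad b_i=\hat x_i-z=g_i-u_i,$$
and let $H=\frac1n\sum_ih_i(x_i)$ and $H^*=\frac1n\sum_ih_i^*(u_i)$. Then $\bar b=0$ and $\langle x,u\rangle=H+H^*$. It follows that
$$\|y\|^2=|z|^2+\|b\|^2+4H+4H^*,\qquad \|u\|\le\|y\|,\qquad\|g\|^2=\|x-\bar x\|^2+|\bar u|^2\le\|y\|^2.\tag{6}$$

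Suppose that client $i$ receives $z+\zeta$. Its step is $d_i(\zeta)=\alpha(\zeta-g_i)$. Let $x_i(\zeta)$ and $u_i(\zeta)$ be its new values. Its reflection $\hat x_i$ changes by
$$e_i(\zeta)=d_i(\zeta)-2(u_i(\zeta)-u_i).\tag{7}$$
The maps $u_i(\cdot)$ and $e_i(\cdot)$ are $\alpha$-Lipschitz. Both $|u_i(\zeta)-u_i|$ and $|e_i(\zeta)|$ are at most $|d_i(\zeta)|$.

We compare the server displacement $Z_r=z_r-z$ with a deterministic path:
$$Z_{r+1}=Z_r+\frac1n\sum_{i\in S_r}e_i(Z_r),\qquad \zeta_{r+1}=\zeta_r+\frac1R\,\bar e(\zeta_r),\qquad Z_0=\zeta_0=0.\tag{8}$$
Without an argument, $d_i$ and $e_i$ denote the realized values at $Z_{r(i)}$. Put $D_r=\|d(\zeta_r)\|$ and $D^2=\frac1R\sum_{r<R}D_r^2$.

**Lemma 1.** *For $0<\alpha\le2$ and every permutation,*
$$\max_r|Z_r|\le\|d\|,\qquad\frac{\alpha}{1+\alpha}\|g\|\le\|d\|\le K\alpha\|g\|.\tag{9}$$
*The same holds with $(\zeta_r,D)$ in place of $(Z_r,\|d\|)$. Moreover, $\mathbb E|Z_r-\zeta_r|^2\le K\alpha^2\|g\|^2/n$.*

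*Proof.* The first inequality follows from $|e_i|\le|d_i|$. The lower bound follows from $\alpha\|g\|\le\|d\|+\alpha\max_r|Z_r|$. Next,
$$|Z_{r+1}|\le(1+\theta)|Z_r|+\frac\alpha n\sum_{i\in S_r}|g_i|$$
gives $|Z_r|\le A\alpha\|g\|$, and hence the upper bound. The proof for $\zeta_r$ is the same, and it also gives $D_r\le K\alpha\|g\|$.

For the last claim we use Hoeffding's variance bound for permutation sums. If $(a_{ik})_{i,k\le n}$ are vectors with $\sum_ia_{ik}=0$ for every $k$, and $\pi$ is a uniform permutation, then
$$\mathbb E\Big|\sum_ka_{\pi(k),k}\Big|^2\le\frac1{n-1}\sum_{i,k}|a_{ik}|^2.\tag{10}$$
Indeed, the diagonal terms sum to $\frac1n\sum_{i,k}|a_{ik}|^2$, and the others sum to $\frac1{n(n-1)}\sum_i(\sum_k|a_{ik}|^2-|\sum_ka_{ik}|^2)$.

By (10), the vector $N_r=\frac1n\sum_{k<r}\sum_{i\in S_k}(e_i(\zeta_k)-\bar e(\zeta_k))$ satisfies $\mathbb E|N_r|^2\le K\alpha^2\|g\|^2/n$. By (8),
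$$|Z_r-\zeta_r|\le|N_r|+\theta\sum_{k<r}|Z_k-\zeta_k| .$$
Take $L^2$ norms and apply the discrete Gronwall inequality. $\square$

For the rest of this appendix, $\alpha\le1$.

**Definition 2.** *(Potential function)*
$$W=\|y\|^2-\beta\big(|z|^2+4H^*\big)-\gamma\|b\|^2,\qquad\beta=1-\frac{\alpha}{A-1},\qquad\gamma=\frac{\alpha(R-1)}{2R(n-1)} .$$

Since $\alpha\le A-1\le\exp(\alpha)-1$, we have $0\le\beta\le\alpha/2$. Also $0\le\gamma\le\alpha/(2n)$. Thus (6) gives $\frac12\|y\|^2\le W\le\|y\|^2$.

Let $\ell_r=(1-\beta)(1+\theta)^{R-1-r}-1$. Then $-\beta\le\ell_r\le2\alpha$, and our choice of $\beta$ makes $\sum_{r<R}\ell_r=0$. Comparing coefficients shows that every sequence with $\Gamma_0=0$ satisfies
$$\theta\sum_{r<R}\Gamma_r-\beta\Gamma_R=\sum_{r<R}\ell_r\big(\Gamma_{r+1}-(1+\theta)\Gamma_r\big).\tag{11}$$

**Lemma 2.** *Let $\Upsilon_i(\zeta)=\langle z,u_i(\zeta)\rangle-h_i^*(u_i(\zeta))$, and define*
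$$\mathcal Q=-\frac{2-\alpha}{\alpha}\|d\|^2+2\theta\sum_{r<R}|Z_r|^2-\beta|Z_R|^2-\frac4n\sum_i\ell_{r(i)}\Upsilon_i(Z_{r(i)}),\qquad B=\frac1n\sum_i\langle b_i,Z_{r(i)}\rangle .$$
*Then*
$$\mathbb EW^+\le W-2\alpha H+\mathbb E\mathcal Q-2\alpha\mathbb EB-\gamma\big(\mathbb E\|b^+\|^2-\|b\|^2\big).$$

*Proof.* Using $y_i=x_i+u_i$ and $\hat x_i=x_i-u_i$, we have
$$\langle y_i,z_r-x_i\rangle=-\langle x_i,u_i\rangle-|z_r-x_i|^2+\langle Z_r-b_i,z+Z_r\rangle .$$
Take $r=r(i)$, average over $i$, and use $\bar b=0$. This gives
$$\|y^+\|^2-\|y\|^2=-2\alpha(H+H^*)-\frac{2-\alpha}\alpha\|d\|^2+2\theta\sum_{r<R}\big(\langle z,Z_r\rangle+|Z_r|^2\big)-2\alpha B.\tag{12}$$
Subtract $\beta(|z^+|^2-|z|^2)=\beta(2\langle z,Z_R\rangle+|Z_R|^2)$. By (7), (8) and (11), the terms containing $z$ add up to
$$2\sum_{r<R}\ell_r\langle z,Z_{r+1}-(1+\theta)Z_r\rangle=-\frac2n\sum_i\ell_{r(i)}\langle z,\ \alpha g_i-2u_i+2u_i^+\rangle .$$
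The terms with $g_i$ and $u_i$ have mean zero, because $\mathbb E\ell_{r(i)}=0$. For the last term, write $\langle z,u_i^+\rangle=\Upsilon_i(Z_{r(i)})+h_i^*(u_i^+)$ and use $-4\ell_{r(i)}h_i^*(u_i^+)\le4\beta h_i^*(u_i^+)$. This cancels against the conjugate term of $W^+$. The remaining multiple of $H^*$ is $-(2\alpha-4\beta)H^*\le0$. $\square$

**Lemma 3.** $\displaystyle\mathbb E\mathcal Q\le-\frac\alpha{32}\|g\|^2+\frac{K\alpha^2}{\sqrt n}\|g\|^2$.

*Proof.* We use two facts:
$$\Upsilon_i(\zeta')-\Upsilon_i(\zeta)\le\langle z-x_i(\zeta),u_i(\zeta')-u_i(\zeta)\rangle,\qquad|z+\zeta-x_i(\zeta)|\le|d_i(\zeta)|/\alpha.\tag{13}$$
The first holds because $x_i(\zeta)\in\partial h_i^*(u_i(\zeta))$. The second holds because
$$\alpha(z+\zeta-x_i(\zeta))=(1-\alpha)d_i(\zeta)+\alpha(u_i(\zeta)-u_i).$$

On the ball $|\zeta|\le K\alpha\|g\|$, both $\Upsilon_i$ and $|d_i(\cdot)|^2/\alpha$ are therefore Lipschitz with constant $O(\alpha(|g_i|+\|g\|))$. By Cauchy–Schwarz and Lemma 1, replacing every $Z_r$ by $\zeta_r$ changes $\mathbb E\mathcal Q$ by $O(\alpha^2\|g\|^2/\sqrt n)$.

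Let $v_r=\bar e(\zeta_r)$, so that $|v_r|\le D_r$, and let
$$F_r=R\big(|\zeta_{r+1}|^2-(1+\theta)|\zeta_r|^2\big)=2\langle\zeta_r,v_r\rangle+|v_r|^2/R-\alpha|\zeta_r|^2 .$$
Put $J_r=4\bar\Upsilon(\zeta_r)-F_r$ and $\Lambda_r=\frac1R\sum_{k<r}\ell_k$. Each $r(i)$ is uniform. By (11) and summation by parts, the expectation after the replacement equals
$$\mathcal Q_0=-\frac{2-\alpha}\alpha D^2+\theta\sum_{r<R}|\zeta_r|^2+\sum_{r=1}^{R-1}\Lambda_r(J_r-J_{r-1}).$$

*The increments of $J$.* Let $\delta_i=u_i(\zeta_r)-u_i(\zeta_{r-1})$. Then $|\delta_i|\le\theta|v_{r-1}|$ and $v_r-v_{r-1}=\theta v_{r-1}-2\bar\delta$. Substituting $\zeta_{r-1}=\zeta_r-v_{r-1}/R$ gives
$$F_r-F_{r-1}=-4\langle\zeta_r,\bar\delta\rangle+\frac{|v_r|^2+(1+\theta)|v_{r-1}|^2}R .$$
By (13),
$$\begin{aligned}J_r-J_{r-1}&\le\frac4n\sum_i\langle z+\zeta_r-x_i(\zeta_{r-1}),\delta_i\rangle-\frac{1+\theta}R|v_{r-1}|^2\\&\le\frac1R\Big(4D_{r-1}|v_{r-1}|+(3\theta-1)|v_{r-1}|^2\Big)\le\frac{3(1+\theta)}RD_{r-1}^2 .\end{aligned}$$

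*The weights.* Put $a=\log A\le\alpha$ and $q=(1-A^{-r/R})/(1-A^{-1})$. Then $\Lambda_r=q-r/R$ and $1-q+q\exp(-a)=\exp(-ar/R)$. Jensen's inequality and Hoeffding's lemma for a Bernoulli variable give
$$\exp(-aq)\le\exp(-ar/R)\le\exp(-aq+a^2/8).$$
Hence $0\le\Lambda_r\le\alpha/8$.

Finally, $|\zeta_r|^2\le(r/R)D^2$ by Cauchy–Schwarz. Using $\theta\le1/R$ and Lemma 1, we obtain
$$\mathcal Q_0\le\Big[-\frac1\alpha+\frac\alpha2\Big(1-\frac1R\Big)+\frac{3\alpha}8\Big(1+\frac1R\Big)\Big]D^2\le-\frac{D^2}{8\alpha}\le-\frac\alpha{32}\|g\|^2.\qquad\square$$

**Lemma 4.** $\displaystyle-2\alpha\mathbb EB\le\gamma\big(\mathbb E\|b^+\|^2-\|b\|^2\big)+\frac{K\alpha^3}n\|b\|\|g\|$.

*Proof.* Let $T_r=\frac1n\sum_{i:\,r(i)>r}b_i$. Exchanging sums gives $B=\frac1n\sum_j\langle T_{r(j)},e_j\rangle$, and (10) gives $\mathbb E|T_r|^2\le\|b\|^2/(n-1)$. Replacing $e_j$ by $e_j(\zeta_{r(j)})$ changes $\mathbb EB$ by at most
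$$\frac\alpha R\sum_{r<R}\mathbb E\big[|T_r|\,|Z_r-\zeta_r|\big]\le\frac{K\alpha^2}n\|b\|\|g\| .$$
Since $\bar b=0$, we have $\mathbb E[T_r\mid r(j)=r]=-\frac{R-1-r}{R(n-1)}b_j$. Therefore
$$\mathbb EB=-\sum_{r<R}\frac{R-1-r}{R^2(n-1)}\langle b,e(\zeta_r)\rangle+O\Big(\frac{\alpha^2}n\|b\|\|g\|\Big).$$
The weights in this sum add up to $\gamma/\alpha\le1/(2n)$. By Lemma 1, $\|e(\zeta_r)-e\|\le K\alpha^2\|g\|$ for every permutation. Hence
$$-2\alpha\mathbb EB=2\gamma\,\mathbb E\langle b,e\rangle+O(\alpha^3\|b\|\|g\|/n).$$
Since $b_i^+=b_i+e_i-\bar e$, we have $2\langle b,e\rangle=2\langle b,b^+-b\rangle\le\|b^+\|^2-\|b\|^2$. $\square$

Combine Lemmas 2–4 with $\|b\|\le\|g\|+\|u\|$ and Young's inequality. Under Assumption 1 alone, there is a universal $K_1$ such that
$$\mathbb EW^+\le W-2\alpha H-\alpha\Big(\frac1{40}-\frac{K_1\alpha}{\sqrt n}\Big)\|g\|^2+\frac{K_1\alpha^5}{n^2}\|u\|^2.\tag{14}$$

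***Proof of Theorem 1.*** Smoothness gives $\|u\|^2\le2\eta LH$. If $c_0\le1/(2K_1)$, the last term of (14) is therefore at most $\alpha H$. We construct $V$ such that
$$\tfrac12\|y\|^2\le V\le K\|y\|^2,\qquad\mathbb EV^+\le V-\alpha H-\frac\alpha{80}\|g\|^2.\tag{15}$$
If $K_1\alpha/\sqrt n\le1/80$, take $V=W$.

Otherwise $n^2/\alpha^4\le(80K_1)^4$, so $\eta L\le1/2$ when $c_0$ is small enough. Here we use the DR envelope
$$\mathcal D=\frac1n\sum_i\Big[\langle u_i,z\rangle-h_i^*(u_i)+\tfrac12|z-x_i|^2\Big]=H-\langle u,g\rangle+\tfrac12\|g\|^2 .$$
It satisfies $0\le H-\frac12\|u\|^2\le\mathcal D\le K\|y\|^2$, and the server update minimizes it over $z$. Consider a client update at fixed $z$, with increments $\Delta x$ and $\Delta u$. We have $\Delta x+\Delta u=\alpha(z-x_i)$ and $|\Delta u|\le|\Delta x|/2$. By convexity of $h_i^*$, the client's summand changes by at most
$$\langle\Delta u-\Delta x,z-x_i\rangle+\tfrac12|\Delta x|^2=\frac{|\Delta u|^2-|\Delta x|^2}\alpha+\tfrac12|\Delta x|^2\le-\frac{|d_i|^2}{9\alpha}.$$
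By (9), $\mathcal D^+\le\mathcal D-\alpha\|g\|^2/36$. So $V=W+36K_1\mathcal D$ satisfies (15).

By smoothness, $\eta$ times the objective gap at the server is
$$\frac1n\sum_ih_i(z)\le H+\|u\|\|g\|+\frac{\eta L}2\|g\|^2\le2H+\eta L\|g\|^2 .$$
Summing (15) over meta-epochs proves the first bound in (3).

If $\mu>0$, then $H\ge\eta\mu\|x\|^2/2$, so $\|y\|^2\le4(1/(\eta\mu)+\eta L)H$. Thus $\mathbb EV^+\le(1-\varrho)V$. This also holds for $\mu=0$, where $\varrho=0$. The second bound follows. $\square$

***Proof of Corollary 1.*** Compare an inexact meta-epoch with an exact one that has the same initial $y$ and the same permutation. The differences $\delta_i$ between the new values of $y_i$ satisfy
$$|\delta_i|\le\alpha\Big(3\epsilon_t+\frac1n\sum_{j:\,r(j)<r(i)}|\delta_j|\Big),$$
so $|\delta_i|\le3A\alpha\epsilon_t$.

The quantities $x,u,z,g,b$ are Lipschitz functions of $y$ that vanish at $0$. Together with the subgradient inequalities for $h_i$ and $h_i^*$, this gives $|V(y)-V(y')|\le K(\|y\|+\|y'\|)\|y-y'\|$. By (15), $\sqrt V$ is Lipschitz with a universal constant. Hence
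$$\sqrt{\mathbb EV(y^{t+1})}\le\exp(-\varrho/2)\sqrt{\mathbb EV(y^t)}+K\alpha\epsilon_t .$$
Iterating proves the claim. $\square$

***Proof of Corollary 2.*** By (6) and (14),
$$\mathbb EW^+\le(1+K\alpha^5/n^2)W-\alpha\|g\|^2/80 .$$
When $K_1\alpha/\sqrt n>1/80$, this uses $\alpha^2/\sqrt n\le K\alpha^5/n^2$. Iterating gives the first claim. For the stated $\alpha$, we have $\alpha^5T/n^2\le1$, so summation gives $\alpha\sum_{t<T}\mathbb E\|g^t\|^2\le K\mathcal E_0$. $\square$

## B Proof of Divergence Beyond the Limit

Two clients create a slow oscillation between a primal variable $P$ and a dual variable $Q$. The other clients affect its frequency when they participate between these two, and their curvature depends on the phase. This feeds energy into the oscillation, as in classical parametric resonance. Notation introduced here is local to this appendix.

**The instance.** Let $s>0$ be a small universal constant, to be fixed at the end. Until then, all other constants are independent of $s$. Set
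$$\tau=s^2,\quad\varepsilon=\frac{\alpha^2}n,\quad\lambda=\tau^2\varepsilon,\quad\omega=\tau\lambda,\quad\psi=\sqrt n\,\lambda,\quad\phi=\sqrt n\,\omega,\quad\xi=\frac{\alpha\phi}n .$$
We will repeatedly use
$$\lambda^2=\tau\varepsilon\omega,\quad\sqrt n\,\lambda^2=\tau\alpha\xi,\quad\xi=O(\tau\lambda),\quad\psi=O(\tau^2\alpha^2),\quad\lambda=O(\tau^2/n).\tag{16}$$

Write points of $\mathbb R^3$ as $(p,v,w)$. For $i=1,2$, let $\sigma_1=1$, $\sigma_2=-1$, and take the orthogonal vectors $a_i=(1,0,-\sigma_i\phi)$ and $\nu_i=(\sigma_i\phi,\sigma_i\psi,1)$. Define
$$\Psi_i(y)=\tfrac12k_1\langle a_i,y\rangle^2-\tfrac12k_2\langle\nu_i,y\rangle^2,\qquad k_1=\frac{1-\lambda^2}{|a_i|^2},\quad k_2=\frac{1-\lambda^2}{|\nu_i|^2}.$$
Both $k_1$ and $k_2$ equal $1+O(\psi^2)$. For $j\ge3$, define
$$\Psi_j(p,v,w)=\tfrac12(1-2\lambda^2)p^2+s\,G(\lambda p,v,w),\qquad G(p,v,w)=-\frac{pvw^2}{4(p^2+v^2+w^2)},$$
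with $G(0)=0$. The function $G$ is homogeneous of degree two and smooth away from $0$. Its gradient is therefore Lipschitz. The gradient vanishes on $w=0$, so $|\nabla G|=O(|w|)$.

**Lemma 5.** *For small $s$, there are functions $f_i$ with $2\operatorname{prox}_{\eta f_i}-I=\nabla\Psi_i$. They are minimized at $0$, and each $\eta f_i$ is $(\lambda^2/2)$-strongly convex and $(2/\lambda^2)$-smooth.*

*Proof.* Each $\nabla\Psi_i$ is $(1-\lambda^2)$-Lipschitz. For $i\le2$, this follows from orthogonality. For $j\ge3$ and small $s$, the Hessian of $sG(\lambda p,v,w)$ lies between $\pm\frac12\operatorname{diag}(\lambda^2,1,1)$ away from the origin, which suffices.

Thus $\Xi_i=\frac14|\cdot|^2+\frac12\Psi_i$ is $(\lambda^2/2)$-strongly convex and $(1-\lambda^2/2)$-smooth. Take $\eta f_i=\Xi_i^*-\frac12|\cdot|^2$. Conjugate duality gives the stated constants and $\operatorname{prox}_{\eta f_i}=\nabla\Xi_i$. This map fixes $0$. $\square$

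With $K_0=2/\tau^4$, condition (4) ensures that these functions satisfy Assumption 2.

**Coordinates.** For $j\ge3$, write $y_j=(p_j,v_j,w_j)$ and $G_k^j=\partial_kG(\lambda p_j,v_j,w_j)$. For $i\le2$, put $p_i=\langle a_i,y_i\rangle$ and $w_i=\langle\nu_i,y_i\rangle$. A client that receives $z=(z^p,z^v,z^w)$ updates as follows:
$$\begin{aligned}p_i^+&=p_i+\alpha\big(\langle a_i,z\rangle-(1-\lambda^2/2)p_i\big),&w_i^+&=w_i+\alpha\big(\langle\nu_i,z\rangle-\lambda^2w_i/2\big),\\p_j^+&=p_j+\alpha\big(z^p-(1-\lambda^2)p_j-s\lambda G_1^j/2\big),&v_j^+&=v_j+\alpha\big(z^v-(v_j+sG_2^j)/2\big),\\w_j^+&=w_j+\alpha\big(z^w-(w_j+sG_3^j)/2\big).\end{aligned}\tag{17}$$
Define
$$P=\frac1n\sum_{i=1}^np_i,\qquad Q=\frac{w_1-w_2}{\sqrt n},\qquad M=\frac{w_1+w_2}n,\qquad\rho=\sqrt{P^2+Q^2}.$$
At all times, the server holds
$$\begin{aligned}z^p&=-k_2\omega Q+\frac{k_1}n(p_1+p_2)+\frac1n\sum_{j\ge3}\big[(1-2\lambda^2)p_j+s\lambda G_1^j\big],\\z^v&=-k_2\lambda Q+\frac sn\sum_{j\ge3}G_2^j,\\z^w&=-k_2M-\frac{k_1\phi}n(p_1-p_2)+\frac sn\sum_{j\ge3}G_3^j.\end{aligned}\tag{18}$$
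For $i\le2$, the component of $y_i$ orthogonal to $a_i$ and $\nu_i$ appears in neither (17) nor (18). We may therefore reset it to zero at the start of each meta-epoch.

Call a state *admissible* if $\rho>0$ and, for all $j\ge3$,
$$\|p-P\|\le\lambda\rho,\qquad|v_j+2\lambda Q|\le\tau\lambda\rho,\qquad|M|\le2\xi\rho,\qquad|w_j|\le8\xi\rho.\tag{19}$$
The initial point $x^0=(1,0,0)$ gives an admissible state, with $p_i=1$, $Q=2\omega$ and $M=v_j=w_j=0$.

Below, $P,Q,M,\rho$ denote values at the start of a meta-epoch. A subscript $r$ denotes values at the start of round $r$.

**Lemma 6.** *For small $s$, every meta-epoch maps admissible states to admissible states, and $|P^+-P|+|Q^+-Q|=O(\alpha\lambda\rho)$.*

*Proof.* *Step 1: rough bounds.* By (19), $|p_i-P|\le\psi\rho$ for all $i$, and $|w_1|+|w_2|=O(\sqrt n\rho)$. The vectors $z$ and $x_j-(p_j-P,0,0)$, for $j\ge3$, equal $(P,0,0)+O(\lambda\rho)$. Also $x_1,x_2=(P,0,0)+O(\psi\rho)$. Hence the residual $g_i=x_i-z$ satisfies $\|g\|=O(\lambda\rho)$. By (9), $z_r=(P,0,0)+O(\lambda\rho)$ in every round.

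Now (17) gives $p_i^+-p_i=\alpha(P-p_i+O(\lambda\rho))$ for all $i$. Thus
$$p_i^+-p_i=O(\alpha\psi\rho),\qquad P_r-P=O(\alpha\lambda\rho).\tag{20}$$
Using $\sqrt n\lambda^2=\tau\alpha\xi$ in (17) and (18), we also obtain
$$w_i^+-w_i=\alpha\big(\sigma_i\phi P+z_{r(i)}^w+O(\tau\alpha\xi\rho)\big)\qquad(i=1,2),\tag{21}$$
$$z_r^w=-k_2M_r+\frac sn\sum_{j\ge3}G_{3,r}^j+O(\tau\alpha\xi\rho).\tag{22}$$

*Step 2: the $w$-coordinates.* Let $N=\max_r|M_r|$ and $E=\max_r|z_r^w+M_r|$. By (17), $|w_j^+|=O(\xi\rho+N+E)$ for $j\ge3$. So (22) gives $E=O(s)(\xi\rho+N+E)$.

If $S_r$ contains $k\in\{0,1,2\}$ of the first two clients, then (21) gives
$$M_{r+1}=\Big(1-\frac{k\alpha}n\Big)M_r+\xi P\sum_{i\in S_r\cap\{1,2\}}\sigma_i+\frac{k\alpha}n\,O(E+\tau\xi\rho).$$
Therefore $N=O(\xi\rho+E)$. For small $s$, it follows that $E=O(s\xi\rho)$.

The two terms $\pm\xi P$ cancel up to $(\alpha/n)\xi|P|$. Also $|1-2\alpha/n|\le1-\alpha/n$, because $n\ge3$. Hence
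$$|M^+|\le\Big(1-\frac\alpha n\Big)|M|+\frac\alpha n(1+O(s))\xi\rho\le\Big(2-\frac\alpha{2n}\Big)\xi\rho .$$
Between the updates of the two clients, $|M_r|\le(3+O(s))\xi\rho$. Thus $|z_r^w|\le(3+O(s))\xi\rho$ throughout, and for $j\ge3$,
$$|w_j^+|\le(1-\alpha/2)|w_j|+\alpha(3+O(s))\xi\rho\le(8-\alpha/2)\xi\rho .$$
We also have $w_j^+-w_j=O(\alpha\xi\rho)$ and, by (21), $Q_r-Q=O(\alpha\omega\rho)$.

*Step 3: the $v$-coordinates.* By (18) and Step 2, $z_r^v=-\lambda Q+O(s\tau\lambda\rho)$. Then (17) gives
$$|v_j^++2\lambda Q^+|\le\big(1-\alpha/2+O(\alpha s)\big)\tau\lambda\rho,\qquad v_j^+-v_j=O(\alpha\tau\lambda\rho).$$

*Step 4: the $p$-coordinates.* Since $\psi^2/n=\lambda^2$, (18) gives $z_r^p=P_r-\omega Q+O(\lambda^2\rho)$. Also $\phi z_r^w=O(\lambda^2\rho)$. So every client satisfies
$$p_i^+=p_i+\alpha\big(P_{r(i)}-p_i-\omega Q+O(\lambda^2\rho)\big).\tag{23}$$
We regard the last two terms as a forcing of size $O(\omega\rho)$.

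Without forcing, let $\Sigma^2=\frac1n\sum_i(p_i-P_{r(i)})^2$. Round $r$ decreases the variance of the $p_i$ by at least $\frac{\alpha(2-\alpha)}n\sum_{i\in S_r}(p_i-P_r)^2$. The total decrease is thus at least $\alpha(2-\alpha)\Sigma^2$. Moreover, $|P_r-P|\le\alpha\Sigma$, so $\|p-P\|\le(1+\alpha)\Sigma$. The unforced recursion therefore contracts $\|p-P\|$ by a factor $1-c\alpha$.

By linearity and Gronwall's inequality, a forcing bounded by $F$ changes each $p_i^+$ by at most $\alpha AF$. Hence
$$\|p^+-P^+\|\le(1-c\alpha+O(\alpha\tau))\lambda\rho .$$

All four bounds in (19) have improved by a factor $1-c\alpha/n$ or better. Meanwhile, $\rho^+/\rho=1+O(\alpha\lambda)=1+O(\tau^2\alpha/n)$. The new state is therefore admissible when $s$ is small. $\square$

**Lemma 7.** *There are numbers $k_P\in[1,4]$, $k_Q\in[2,3]$ and $\varkappa\in[2/27,1]$, depending only on $\alpha,n,R$, such that at every admissible state*
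$$\begin{aligned}\mathbb EP^+&=P-\alpha\omega k_PQ+O(\alpha\omega\varepsilon s^2\rho),\\\mathbb EQ^+&=Q+\alpha\omega(k_Q+s\varepsilon\varkappa\chi)P+O(\alpha\omega\varepsilon s^2\rho),\end{aligned}\qquad\chi:=\frac{PQ}{P^2+4Q^2}.\tag{24}$$

*Proof.* For the unforced recursion (23), $\mathbb EP^+$ is a symmetric linear function of $p$ that fixes constants. It therefore equals $P$. The constant forcing $-\omega Q$ contributes exactly $-(A-1)\omega Q$. The rest contributes $O(\alpha\lambda^2\rho)=O(\alpha\omega\varepsilon s^2\rho)$. This proves the first formula, with $k_P=(A-1)/\alpha$.

For the second formula, (21) gives
$$Q^+-Q=2\alpha\omega P+\frac\alpha{\sqrt n}\big(z_{r(1)}^w-z_{r(2)}^w\big)+O(\alpha\lambda^2\rho).\tag{25}$$
We compute $z_r^w$ up to an error $O(\tau\alpha\xi\rho)$.

For $j\ge3$, consider the segment from the old to the new value of $(\lambda p_j,v_j,w_j)$. It lies within $O(\tau\lambda\rho)$ of $o=(\lambda P,-2\lambda Q,0)$. Since $|o|\ge\lambda\rho$, the third derivatives of $G$ are $O(1/(\lambda\rho))$ in this neighborhood. We have $\partial_{33}G(o)=\chi$, while $\partial_{13}G$ and $\partial_{23}G$ vanish on $w=0$. On the segment, therefore,
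$$\partial_{33}G=\chi+O(\tau),\qquad\partial_{13}G,\ \partial_{23}G=O(\xi/\lambda).$$
By the proof of Lemma 6, the first two arguments change by $O(\alpha\tau\lambda\rho)$ and the third by $O(\alpha\xi\rho)$. So the update of client $j$ changes $G_3^j$ by
$$\alpha\chi\big(z_{r(j)}^w-c_j\big)+O(\tau\alpha\xi\rho),$$
where $c_j=(w_j+sG_3^j)/2$ is fixed at the start of the meta-epoch.

Combining this with (21), (22) and Gronwall's inequality gives $z_r^w=X_r+O(\tau\alpha\xi\rho)$, where $X_0=z_0^w$ and
$$X_{r+1}=X_r+\frac{\alpha s\chi}n\sum_{j\in S_r,\ j\ge3}(X_r-c_j)-\sum_{i\in S_r\cap\{1,2\}}\Big(\sigma_i\xi P+\frac\alpha nX_r\Big).$$

Write $X=X'+X''$, where $X'$ starts at $X_0$ and omits the terms $\sigma_i\xi P$. Exchanging the positions of clients $1$ and $2$ leaves the sequence $X'$ unchanged. Hence $\mathbb E[X'_{r(1)}-X'_{r(2)}]=0$.

Let $k=|r(1)-r(2)|$, and suppose that $k\ge1$. The sequence $X''$ is zero until the earlier of the two clients, say $i$, has participated. It then equals $-\sigma_i\xi P$, and each intervening round multiplies it by $1+s\chi\theta$. In either order,
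$$X''_{r(1)}-X''_{r(2)}=\xi P(1+s\chi\theta)^{k-1}=\xi P\big(1+(k-1)s\chi\theta+O(s^2\alpha^2)\big).$$
For $k=0$ the difference is zero. Substituting into (25) and using $\xi/\sqrt n=\alpha\omega/n$ proves (24), with
$$k_Q=2+\frac\alpha n\Pr(k\ge1),\qquad\varkappa=\frac{\mathbb E(k-1)_+}R .$$
Each ordered pair of distinct rounds has probability at least $R^{-2}$. Hence $\varkappa\ge2\binom R3/R^3\ge2/27$ for $R\ge3$. $\square$

***Proof of Theorem 2.*** We apply the standard method of averaging in polar coordinates. Write
$$Y=\sqrt{k_Q}\,P+\mathrm i\sqrt{k_P}\,Q=\exp(l+\mathrm i\vartheta),\qquad\Omega=\alpha\omega\sqrt{k_Pk_Q}.$$
By Lemma 6, $(Y^+-Y)/Y=O(\alpha\lambda)$. We lift $\vartheta$ to the real line so that its increments are equally small. The second-order terms in the expansion of the logarithm are $O(\alpha^2\lambda^2)=O(\Omega\varepsilon s^2)$. Lemma 7 therefore gives
$$\mathbb E[l^+-l]=\Omega\varepsilon\big(s\,\Pi(\vartheta)+O(s^2)\big),\qquad\mathbb E[\vartheta^+-\vartheta]=\Omega(1+O(s)),$$
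where
$$\Pi(\vartheta)=\frac{\varkappa\chi}{k_Q}\sin\vartheta\cos\vartheta=\frac{\varkappa\sqrt{k_P/k_Q}\,\sin^2\vartheta\cos^2\vartheta}{k_P\cos^2\vartheta+4k_Q\sin^2\vartheta}.$$

The mean $\bar\Pi$ of $\Pi$ over a period is at least a universal positive constant. Let $U$ be the periodic function with $U(0)=0$ and $U'=\bar\Pi-\Pi$. The functions $U,U',U''$ are universally bounded. For $\mathcal L=l+s\varepsilon U(\vartheta)$, Taylor's formula gives
$$\mathbb E[\mathcal L^+-\mathcal L]=\Omega\varepsilon\big(s\bar\Pi+O(s^2)\big).$$

Now fix $s$ small enough for all the preceding steps and for this drift to be at least $\Omega\varepsilon s\bar\Pi/2$. The drift is then at least $c\alpha^5/n^2$. By Lemma 6, this holds in every meta-epoch. The increments of $\mathcal L$ are bounded, so the strong law for martingales gives
$$\liminf_{t\to\infty}\mathcal L^t/t\ge c\alpha^5/n^2\qquad\text{almost surely.}$$

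Finally, $\mathcal L=\log\rho+O(1)$. By (18) and (19), $z^p=P+O(\lambda\rho)$ and $z^v=-\lambda Q+O(\tau\lambda\rho)$. Hence $|z|\ge c\lambda\rho$. Since $x^*=0$, the theorem follows. $\square$

## C Proof of the Optimal Rate

**Lemma 8.** *If $\kappa$ exceeds a universal constant and $\alpha\le2$, then $\mathsf r(\alpha,\eta)\le K\alpha\min\{\eta\mu,1/(\eta L)\}$.*

*Proof.* Consider two problems on $\mathbb R$, in the normalization of Appendix A.

1. Let $f_i(x)=\mu x^2/2$ and $x^0=1$. The initial error $y$ is a constant vector, and $\|g\|\le\eta\mu\|y\|$.
2. Let $f_i(x)=Lx^2/2+q_ix$, where $q\ne0$ and $\bar q=0$, and let $x^0=0$. The initial error has zero sum, and $\|g\|\le\|y\|/(\eta L)$.

In both cases, a meta-epoch acts linearly on the error. The functions $h_i$ are identical, so the expected matrix commutes with all permutations of the clients. The initial error is therefore an eigenvector. By (9), its eigenvalue is within $K\alpha\|g\|/\|y\|$ of $1$.

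Choose the problem with the smaller of the two bounds, which is at most $\kappa^{-1/2}$. The claim follows from $\mathcal E_t\ge\|\mathbb E(y^t-y^*)\|^2$. $\square$

***Proof of Theorem 3.*** The stated coefficients satisfy (2). Theorem 1 then gives
$$\varrho=c\alpha/\sqrt\kappa\ge c\min\{\kappa^{-1/2},\ \sqrt n\,\kappa^{-5/8}\}.$$
This proves the upper bound in (5) and the bound on $T$.

Conversely, take any $\alpha\le1.99$ and $\eta>0$. If (4) holds, Theorem 2 and Fatou's lemma give $\mathsf r(\alpha,\eta)\le0$. Otherwise,
$$\max\{\eta\mu,1/(\eta L)\}>\frac{\alpha^4}{K_0n^2}.$$
The product of $\eta\mu$ and $1/(\eta L)$ is $1/\kappa$. Lemma 8 therefore yields
$$\mathsf r(\alpha,\eta)\le K\min\Big\{\frac\alpha{\sqrt\kappa},\ \frac{n^2}{\kappa\alpha^3}\Big\}.$$
This minimum is at most $2/\sqrt\kappa$. It is also at most the weighted geometric mean
$$\Big(\frac\alpha{\sqrt\kappa}\Big)^{3/4}\Big(\frac{n^2}{\kappa\alpha^3}\Big)^{1/4}=\sqrt n\,\kappa^{-5/8}.$$
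This proves (5). $\square$

## D Limitations

The results concern convex losses, and the universal constants are not optimized.

The lower bounds apply to FedCDR with constant coefficients and $R\ge3$. They do not apply to every reshuffling-based method. For example, freezing the broadcast model for a whole meta-epoch reproduces full-participation DR and its $\sqrt\kappa$ rate.

The step-size limit is sharp as a guarantee that holds for all $\mu\ge0$. For a given $\mu>0$, we do not classify the steps for which $\eta L$ exceeds the limit while $1/(\eta\mu)$ stays below it. Lemma 8 shows that such steps cannot improve the rate (5).
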